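# A Short Proof and a Correction of the Limit Theorems for Reweighted Atomic Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted atomic-norm minimization, introduced by Yang and Xie, is built on a log-det sparse metric with a parameter $\epsilon$. Their main theorem makes three claims as $\epsilon\to0$: the metric approaches the atomic $\ell_0$ norm, the surplus eigenvalues of the optimal Toeplitz matrix are $O(\epsilon)$, and its cluster points encode sparsest decompositions. In this paper, a short argument based on one scaling identity proves the second and third claims for every signal. The first claim cannot be proved as stated, because it fails for a vector of length four. The same argument gives its correct form, with an $o(1)$ error. This form agrees with the claimed asymptotics under the usual identifiability condition, and for almost all signals with any number of frequencies. The companion theorem for $\epsilon\to+\infty$ follows from a single two-sided inequality.

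## I. Introduction

In line spectral estimation and array processing, a data matrix $Y\in\mathbb C^{N\times L}$ is modeled as

$$Y=\sum_{k=1}^K a(f_k)s_k,\qquad a(f)=\big[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}\big]^T, \tag{1}$$

with real frequencies $f_k$ and rows $s_k\in\mathbb C^{1\times L}$. The vectors $a(f)$ are called atoms. The least possible $K$ is the atomic $\ell_0$ norm $\|Y\|_{\mathcal A,0}$, and the infimum of $\sum_k\|s_k\|_2$ is the atomic norm $\|Y\|_{\mathcal A}$ [2], [3].

Yang and Xie [1] linked the two through a metric $\mathcal M^\epsilon(Y)$ based on the log-det heuristic [4]. They described its limits as $\epsilon\to+\infty$ [1, Theorem 1] and as $\epsilon\to0$ [1, Theorem 2]. The latter is the main result and is restated in [5, Theorem 6.13]. Its proof combines optimality conditions for the individual eigenvalues, optimality conditions for the Vandermonde weights, and a compactness argument tracking both decompositions. We know of no other proof and of no earlier correction.

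In this paper, we differentiate the objective in just one direction, that of rescaling the matrix, and reduce the problem to minimizing $x-\rho\ln x$. This proves the second and third parts of [1, Theorem 2] in full. We show that the first part is false in general, and prove a corrected version valid for every $Y$. We also prove [1, Theorem 1] in a stronger, nonasymptotic form. No result of [1] is used.

Several ingredients are borrowed. Comparison with a Toeplitz matrix built from a sparsest decomposition comes from [1], and our scaling identity is the sum of the eigenvalue conditions written there. The greedy selection of columns is that of pivoted QR factorization [6]. The counterexample adapts the difference quotient that separates rank from border rank for tensors [7]. Divergence of log-det iterates in matrix rank minimization is discussed in [8]. The proof of Proposition 2 uses Prony's annihilating polynomial and a rank count familiar from spatial smoothing [9], [10].

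We write $|T|$ for the determinant, $T^\dagger$ for the pseudoinverse, and $\lambda_1(T)\ge\dots\ge\lambda_N(T)$ for the eigenvalues of a Hermitian matrix $T$. The cone of $N\times N$ positive semidefinite Toeplitz matrices is $\mathcal P$. The set of matrices of the form (1) with at most $k$ terms is $\Sigma_k$.

Section II recalls the metric and the claims of [1]. Section III states the limit theorems. Section IV discusses when the limit is the atomic $\ell_0$ norm. Section V concludes, and the proofs are given in the Appendix.

## II. Preliminaries on the Sparse Metric

Fix $Y\ne0$, the case $Y=0$ being trivial, and let $r=\|Y\|_{\mathcal A,0}\le N$. For $T\ge0$, let $g(T)=\operatorname{tr}(Y^HT^\dagger Y)$ if the columns of $Y$ lie in the range of $T$, and $g(T)=+\infty$ otherwise. The metric of [1] is

$$\mathcal M^\epsilon(Y)=\min_{T\in\mathcal P}F_\epsilon(T),\qquad F_\epsilon(T)=\ln|T+\epsilon I|+g(T).$$

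Let $T_\epsilon$ be any global minimizer. As $\epsilon\to0$, [1, Theorem 2] claims the following.

- **(C1)** If $r<N$, then $\mathcal M^\epsilon(Y)\sim(r-N)\ln\frac1\epsilon$. If $r=N$, then $\mathcal M^\epsilon(Y)$ tends to a finite constant.
- **(C2)** The smallest $N-r$ eigenvalues of $T_\epsilon$ are $O(\epsilon)$.
- **(C3)** Every cluster point of $T_\epsilon$ equals $\sum_{k=1}^r\|s_k\|_2^2\,a(f_k)a(f_k)^H$ for some decomposition (1) with $K=r$.

In (C2), $O(\epsilon)$ is the meaning given to "as fast as $\epsilon$" in [1, Appendix B]. For $r=N$ we follow the wording of [5]. The wording of [1], "a positive constant", already fails for $N=L=1$, where the limit is $1+\ln|Y|^2$.

We use three standard facts.

**(F1) Least squares.** We have $g>0$, $g(\tau T)=g(T)/\tau$ for $\tau>0$, and
$$g(BB^H)=\min\{\|C\|_F^2: BC=Y\}.$$
Also, $g(T)=\sup_{\sigma>0}\operatorname{tr}\big(Y^H(T+\sigma I)^{-1}Y\big)$ is lower semicontinuous. Since $F_\epsilon(T)\to+\infty$ as $\|T\|_F\to\infty$, a minimizer $T_\epsilon$ exists.

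**(F2) Vandermonde decomposition** (Carathéodory–Fejér; see [11, Sec. II-B and Remark 1]). Every $T\in\mathcal P$ of rank $m\le N$ equals $\sum_{k=1}^m p_ka(f_k)a(f_k)^H$ with $p_k>0$. Conversely, every finite sum of this kind lies in $\mathcal P$.

It follows that $g(T)<\infty$ implies $\operatorname{rank}T\ge r$ for $T\in\mathcal P$. Using the atoms of a sparsest decomposition of $Y$ and rescaling, we also obtain a matrix $T^\circ\in\mathcal P$ of rank $r$ with $g(T^\circ)=1$.

**(F3) Power laws.** A set defined by finitely many real polynomial equations and inequalities, with logical connectives and quantifiers, is semialgebraic (Tarski–Seidenberg [12]). If $h:(0,\infty)\to(0,\infty)$ has a semialgebraic graph, then $h(t)\sim ct^{-\rho}$ as $t\to0$, for some $c>0$ and rational $\rho$ [13, Lemma 2.3].

## III. The Two Limits of the Sparse Metric

The first result contains [1, Theorem 1].

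**Theorem 1.** *For every $\epsilon>0$, with $\mu=2\sqrt N\,\|Y\|_{\mathcal A}\,\epsilon^{-1/2}$,*
$$\ln(1+\mu)\le\mathcal M^\epsilon(Y)-N\ln\epsilon\le\mu .$$
*In particular, $\mathcal M^\epsilon(Y)-N\ln\epsilon\sim\mu$ as $\epsilon\to+\infty$.*

*Proof:* See Appendix A.

For the other limit we must allow for the fact that $\Sigma_k$ need not be closed, since frequencies can merge while their amplitudes grow. Let $b$ be the least $k$ such that $Y$ lies in the closure of $\Sigma_k$. Then $1\le b\le r$.

**Theorem 2.** *Let $\epsilon\to0$.*

1. *There are a rational number $\rho\in[b,r]$ and a real constant $\kappa$, depending only on $Y$, such that*
$$\mathcal M^\epsilon(Y)=(\rho-N)\ln\frac1\epsilon+\kappa+o(1).$$
*Thus (C1) holds if and only if $\rho=r$, and in particular whenever $b=r$.*
2. *(C2) holds. In fact, if $r<N$, then $\lambda_{r+1}(T_\epsilon)\le(2r+1)\epsilon$ for all sufficiently small $\epsilon$.*
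3. *(C3) holds.*

*Proof:* See Appendix B.

**Remark 1.** Fact (F3) is needed only for signals with $b<r$ and for the $o(1)$ error. When $b=r$, claims (C1)–(C3) follow from (F1) and (F2) alone, as shown at the end of Appendix B.

## IV. Relation to the Atomic $\ell_0$ Norm

### A. A Counterexample

**Proposition 1.** *Let $N=4$, $v=[-3,-1,1,3]^T$ and $\mathbf 1=a(0)$. Then $r=3$ for $Y=v$, and $r=4$ for $Y=[v,\mathbf 1]$. In both cases*
$$\mathcal M^\epsilon(Y)\le-\frac32\ln\frac1\epsilon+O(1)\qquad(\epsilon\to0).$$
*Hence both assertions of (C1) are false in general.*

*Proof:* See Appendix C.

**Remark 2.** The gap in [1, Appendix B] is in Step 1, where the derivative with respect to each eigenvalue is set to zero with the eigenvectors fixed. Such a variation generally destroys the Toeplitz structure. The boundedness of $T_\epsilon$ deduced from it can fail. Indeed, a cluster point has rank $r$ by (C3), which forces $\rho=r$ by (4) and (5) below. In Proposition 1 we have $\rho\le5/2<r$, so $\|T_\epsilon\|_F\to\infty$.

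### B. Sufficient Conditions

Such signals are exceptional.

**Proposition 2.** *We have $b=r$, and hence all of (C1)–(C3), in each of the following cases:*

1. *$2r\le N+\operatorname{rank}Y$.*
2. *$Y$ is given by (1), with any fixed $K$, and the parameters $(f_k,s_k)_{k=1}^K$ lie outside a certain set of Lebesgue measure zero.*

*Proof:* See Appendix D.

**Remark 3.** The first case contains the identifiability condition $2K<N+\operatorname{rank}Y$ for uniform linear arrays [5, Sec. 2.3]. It requires no frequency separation and allows coherent sources.

## V. Conclusion

In this paper, we gave short proofs of the large-$\epsilon$ theorem of [1] and of both claims about the optimizer in its small-$\epsilon$ theorem. The remaining claim, about the optimal value, is false as stated. It becomes true when the atomic $\ell_0$ norm is replaced by a rational exponent $\rho\in[b,r]$. Since $\rho=r$ under the identifiability condition and for almost all signals, the interpretation of the metric in [1] remains valid in those settings.

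## Appendix

### A. Proof of Theorem 1

Nonnegative numbers satisfy $\ln(1+\sum_k x_k)\le\sum_k\ln(1+x_k)\le\sum_k x_k$. Apply this to the numbers $\lambda_k(T)/\epsilon$ and $g(T)$, and use $\ln(1+g)\le g$, to get
$$\ln\big(1+x(T)\big)\le F_\epsilon(T)-N\ln\epsilon\le x(T),\qquad x(T)=\frac{\operatorname{tr}T}{\epsilon}+g(T).$$
It remains to take infima over $\mathcal P$. By (F1), (F2) and the arithmetic–geometric mean inequality, as in [2], [3],
$$\inf_{T\in\mathcal P}x(T)=\inf\Big\{\sum_k\Big(\frac{Np_k}{\epsilon}+\frac{\|s_k\|_2^2}{p_k}\Big):\ Y=\sum_ka(f_k)s_k,\ p_k>0\Big\}=\mu.\qquad\blacksquare$$

### B. Proof of Theorem 2

*Step 1: a power law.* Let $d>0$ be the Frobenius distance from $Y$ to $\Sigma_{b-1}$. We first show that every $T\in\mathcal P$ with $g(T)<\infty$ satisfies
$$\lambda_1(T)\cdots\lambda_b(T)\ge\Big(\frac{d^2}{N\,g(T)}\Big)^b. \tag{2}$$

By (F1) and (F2), write $T=BB^H$ and $Y=BC$ with $\|C\|_F^2=g(T)$, where $B$ has between $r$ and $N$ columns, each a multiple of an atom. Select $b$ columns greedily, each time taking one farthest from the span of those already selected. Let $d_1\ge\dots\ge d_b$ be these distances, and let $B_1$ consist of the selected columns.

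If $P$ is the orthogonal projector onto the span of the first $b-1$ of them, then $PY\in\Sigma_{b-1}$. Hence
$$d^2\le\|(I-P)BC\|_F^2\le Nd_b^2\,g(T).$$
Since $T\ge B_1B_1^H$, the left side of (2) is at least $|B_1^HB_1|=d_1^2\cdots d_b^2\ge d_b^{2b}$. This proves (2).

Now define, for $t>0$,
$$h(t)=\inf\{|I+R|:\ R\in\mathcal P,\ g(R)\le t\}.$$
The condition $g(R)\le t$ says that $RZ=Y$ and $\operatorname{tr}(Z^HRZ)\le t$ for some $Z$, so $h$ is semialgebraic. By (2), $h(t)\ge(d^2/(Nt))^b$. Taking $R=T^\circ/t$ gives $h(t)=O(t^{-r})$ as $t\to0$. Therefore (F3) gives
$$h(t)\sim ct^{-\rho}\quad(t\to0),\qquad c>0,\quad \rho\in[b,r]\cap\mathbb Q. \tag{3}$$

*Step 2: the first two parts.* The derivative of $\tau\mapsto F_\epsilon(\tau T_\epsilon)$ vanishes at $\tau=1$. This is the scaling identity
$$g_\epsilon:=g(T_\epsilon)=\sum_{k=1}^N\frac{\lambda_k(T_\epsilon)}{\lambda_k(T_\epsilon)+\epsilon}\in(0,N). \tag{4}$$

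Substituting $T=\epsilon R$ shows that
$$\mathcal M^\epsilon(Y)-N\ln\epsilon\le\ln h(\epsilon x)+x\qquad\text{for all }x>0.$$
Equality holds at $x=g_\epsilon$, because $R=T_\epsilon/\epsilon$ is feasible for $h(\epsilon g_\epsilon)$. By (3), uniformly for $x\in(0,N]$, the right side equals
$$\rho\ln\frac1\epsilon+\ln c+\psi(x)+o(1),\qquad\psi(x)=x-\rho\ln x.$$
Comparing $x=g_\epsilon$ with $x=\rho$ yields $\psi(g_\epsilon)\le\psi(\rho)+o(1)$. As $\psi$ is strictly decreasing on $(0,\rho]$ and strictly increasing on $[\rho,\infty)$,
$$g_\epsilon\to\rho. \tag{5}$$
The first part follows, with $\kappa=\ln c+\psi(\rho)$.

For the second part, let $\lambda=\lambda_{r+1}(T_\epsilon)$. For small $\epsilon$, (4) and (5) give
$$(r+1)\frac{\lambda}{\lambda+\epsilon}\le g_\epsilon\le r+\frac12,$$
that is, $\lambda\le(2r+1)\epsilon$.

*Step 3: the third part.* Let $T_\epsilon\to T_0\in\mathcal P$ along a sequence $\epsilon\to0$. By (4) and lower semicontinuity, $g(T_0)\le N$, so $\operatorname{rank}T_0\ge r$. By the second part, the rank is exactly $r$. Thus
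$$T_0=A\operatorname{diag}(p_k)A^H,\qquad Y=AS,$$
where $A$ consists of $r$ linearly independent atoms and $p_k>0$. The rows $s_k$ of $S$ are nonzero by the minimality of $r$.

Let $T_*=A\operatorname{diag}(\|s_k\|_2^2)A^H$, which has rank $r$ and satisfies $g(T_*)=r$. From $F_\epsilon(T_\epsilon)\le F_\epsilon(T_*)$ and $\lambda_k(T_\epsilon)\ge0$ for $k>r$,
$$\sum_{k\le r}\ln\big(\lambda_k(T_\epsilon)+\epsilon\big)+g(T_\epsilon)\le\sum_{k\le r}\ln\big(\lambda_k(T_*)+\epsilon\big)+r.$$
The nonzero eigenvalues of $A\operatorname{diag}(p_k)A^H$ have product $|A^HA|\prod_kp_k$. Passing to the limit, using lower semicontinuity of $g$, and canceling $\ln|A^HA|$, we obtain
$$\sum_{k=1}^r\big(x_k-1-\ln x_k\big)\le0,\qquad x_k=\frac{\|s_k\|_2^2}{p_k}.$$
Each term is nonnegative and vanishes only at $x_k=1$. Hence $T_0=T_*$. $\blacksquare$

*The case $b=r$ without (F3).* By (2) and comparison with $T^\circ$,
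$$r\ln\frac{d^2}{Ng_\epsilon}+g_\epsilon+\sum_{k>r}\ln\Big(1+\frac{\lambda_k(T_\epsilon)}\epsilon\Big)\le\mathcal M^\epsilon(Y)-(N-r)\ln\epsilon\le\sum_{k\le r}\ln\big(\lambda_k(T^\circ)+\epsilon\big)+1.$$
The right side is bounded as $\epsilon\to0$, and $x-r\ln x$ is bounded below. So the middle expression and the sum over $k>r$ are both bounded. This gives (C1) and (C2), where for $r=N$ we also use that $\mathcal M^\epsilon(Y)$ is monotone in $\epsilon$. Step 3, which needs only (4) and (C2), then gives (C3).

### C. Proof of Proposition 1

Let $y_1,\dots,y_N$ be the rows of a matrix of the form (1). If $q(z)=\sum_{n=0}^mq_nz^n$ vanishes at every $z_k=e^{i2\pi f_k}$, then
$$\sum_{n=0}^mq_ny_{j+n}=0,\qquad j=1,\dots,N-m. \tag{6}$$

Since $v\perp a(0)$, the vector $v$ lies in the span of $a(1/4)$, $a(1/2)$ and $a(3/4)$. If $v\in\Sigma_2$, then (6) holds for a monic quadratic with distinct roots. But (6) reads $-3q_0-q_1+1=0$ and $-q_0+q_1+3=0$, which forces $q=(z-1)^2$. So $r=3$ for $Y=v$.

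If $[v,\mathbf 1]\in\Sigma_3$, then (6) holds for a cubic with distinct roots. But (6) forces $q(1)=q'(1)=0$. So $r=4$ for $Y=[v,\mathbf 1]$.

Let $\theta=\epsilon^{1/4}$, define $w_c=\cos(\theta v)$ and $w_s=\sin(\theta v)$ entrywise, and set
$$B=\big[\,w_c/\theta,\ \ w_s/\theta,\ \ \theta^2I\,\big],\qquad T=BB^H.$$
The $(j,k)$ entry of $T-\epsilon I$ is $\theta^{-2}\cos\big(2\theta(j-k)\big)$, so $T\in\mathcal P$. Since
$$v=w_s/\theta+O(\theta^2),\qquad \mathbf 1=\theta\,(w_c/\theta)+O(\theta^2),$$
both vectors are combinations of the columns of $B$ with bounded coefficients. By (F1), $g(T)=O(1)$ in both cases.

Finally, $w_c\perp w_s$ by symmetry, $\|w_c\|_2^2\le4$ and $\|w_s\|_2^2\le20\theta^2$. Therefore
$$|T+\epsilon I|\le(4\theta^{-2}+2\epsilon)(20+2\epsilon)(2\epsilon)^2=O(\epsilon^{3/2}),$$
and $\mathcal M^\epsilon(Y)\le F_\epsilon(T)\le\frac32\ln\epsilon+O(1)$. $\blacksquare$

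### D. Proof of Proposition 2

For the first case, suppose that $b<r$. Every element of $\Sigma_{r-1}$ satisfies (6) with $m=r-1$ and a coefficient vector of unit norm. By compactness, so does $Y$. Inserting a decomposition of $Y$ with $r$ terms gives
$$\sum_{k\in J}z_k^{\,j-1}q(z_k)s_k=0,\qquad j=1,\dots,N-r+1,$$
where $J=\{k:q(z_k)\ne0\}$. The $z_k$ are distinct and $\deg q<r$, so $J$ has $\ell\ge1$ elements.

The rows $q(z_k)s_k$, $k\in J$, thus form a nonzero matrix whose columns lie in the kernel of an $(N-r+1)\times\ell$ Vandermonde matrix of full rank. This kernel, being nontrivial, has dimension $\ell-(N-r+1)$. Adding the other $r-\ell$ rows $s_k$, we find
$$\operatorname{rank}Y\le\ell-(N-r+1)+(r-\ell)=2r-N-1,$$
contrary to the hypothesis.

For the second case, $b<r$ implies that $Y\in E_k=\overline{\Sigma_k}\setminus\Sigma_k$ for some $k<K$. A nonempty semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$, and its Zariski closure has the same dimension as $X$ [12, Sec. 2.8]. The sets $\Sigma_k$ are semialgebraic, so $\dim E_k<\dim\Sigma_k\le\dim\Sigma_K$. Hence some real polynomial vanishes on $E_k$ but not on all of $\Sigma_K$. Its composition with (1) is a nonzero real analytic function on $\mathbb R^K\times\mathbb C^{K\times L}$, and the zero set of such a function has measure zero. $\blacksquare$
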